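# A Simple Approximation Scheme for Covering Integer Programs and Two Classes of Deal Splitting Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer wants prescribed amounts of $R$ goods and may divide the order among several sellers, paying as little as possible. For fixed $R$, Shachnai, Shmueli and Sayegh gave polynomial time approximation schemes (PTAS) in two settings. In the first, sellers offer packages of bounded multiplicity; this includes covering integer programs with $R$ covering constraints and upper bounds on the variables. In the second, sellers post price tables that satisfy volume discount and dominance.

We prove both results by one short, self-contained argument that uses no linear programming. After guessing the most expensive sales, we apply Dyer's knapsack rounding to the amounts left *unbought*, solve the rounded problem by dynamic programming, and add one cheap sale per good. A single averaging inequality shows that the result is feasible. A separate short argument recovers the faster running time stated by the same authors for packages in unbounded supply, again for fixed $R$.

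## 1 Introduction

In a reverse auction, a buyer collects offers and then decides what to buy from whom. Suppose that the buyer needs at least $n_j$ units of good $j$, $1\le j\le R$, and that seller $S_i$, $1\le i\le m$, holds $T_{ij}$ units of it. A deal is *feasible* if it meets every demand within these supplies. We write $\mathrm{OPT}$ for the least cost of a feasible deal. Quantities are non-negative integers and prices are non-negative rationals, all given in binary. Throughout, $R$ is a fixed constant. Shachnai, Shmueli and Sayegh [SSS-04] studied two kinds of offers.

In *deal splitting with packages (DSP)*, seller $S_i$ offers packages $p^i_\ell\in\mathbb Z_{\ge0}^R$, each at a given price per copy. There are $N$ packages in all. An instance has *bounded multiplicity* if at most $r^i_\ell$ copies of $p^i_\ell$ may be bought and the supply vector of $S_i$ is $\sum_\ell r^i_\ell p^i_\ell$. It is *unbounded* if neither copies nor supplies are limited.

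In *deal splitting with price tables (DST)*, each seller posts a list of ranges. Range $\ell$ consists of the integer vectors $v$ with $r_{\ell j}\le v_j\le u_{\ell j}$ for all $j$, and it charges the unit cost $c_{\ell j}$ for good $j$. From each seller the buyer takes either nothing or one vector from one range. The tables considered in [SSS-04] have two properties.

- **(P1)** *Volume discount.* If $v\le v'$ both occur in a table, then the unit cost of each good at $v'$ is at most its unit cost at $v$.
- **(P2)** *Dominance.* If $v$ and $v'$ occur in a table, then so does their coordinate-wise maximum $v\vee v'$.

A *covering integer program with multiplicity constraints (CIP)* has the form $\min\{c^Tx: Ax\ge b,\ 0\le x\le d,\ x\text{ integral}\}$, with non-negative data and $R$ rows in $A$. Without the bounds $d$ it is called $CIP_\infty$.

### 1.1 Our Results

We give new proofs of the approximation theorems of [SSS-04]. Their theorem numbers refer to that extended abstract; a full version appeared as [KS+11].

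**Deal Splitting with Packages:** Section 2.1 gives a PTAS for DSP with bounded multiplicity, and hence for CIP, in fixed dimension (their Theorem 2.7 and Corollary 2.8). Section 2.2, which is independent of the rest, proves their sharper time and space bounds for unbounded DSP (their Theorem 2.9).

**Deal Splitting with Price Tables:** Section 3 shows that the scheme of Section 2.1, unchanged, is a PTAS for DST with fixed $R$ under (P1) and (P2) (their Theorem 3.6).

**Techniques:** Once the expensive sales are guessed, each remaining seller is limited to cheap sales. We measure a sale by its *shortfall*: how much less of a good it contains than the seller could cheaply provide. Meeting the demand is then a knapsack constraint on the shortfalls. Rounding them to about $1/m^2$ of the capacity causes a total error of less than about $1/m$ of the capacity. The largest shortfall is at least $1/m$ of the total, so removing it, at the price of one cheap sale, makes up for the error.

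### 1.2 Related Work

**Schemes based on linear programming:** The schemes of [SSS-04] for bounded multiplicity and for price tables search for the optimal cost and scale prices to obtain a multiple choice knapsack instance. They then guess the expensive items, solve a linear program, and round a basic solution. The two problems are analyzed separately.

The shortest earlier proof for CIP that we know is the method of Frieze and Clarke [FC-84], as presented for general multiplicities by Pritchard [Pr-10]: guess the expensive copies, compute an optimal extreme point, and round up its at most $R$ fractional coordinates. Its brevity rests on a polynomial time algorithm for the linear program, such as the ellipsoid method or [MT-93]. As recounted in [BKW-26], it was the lack of such an algorithm that confined Chandra, Hirschberg and Wong [CHW-76] to unbounded multiplicities.

We keep the guessing step, which goes back to [Sa-75, CHW-76]. We replace both the solver and the extreme point lemma by a standard geometric grid, the textbook knapsack recurrence and one inequality. The resulting proof invokes no outside theorem, and it covers price tables as well. Its running time is a larger polynomial than that of the LP method with a fast solver.

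**Schemes based on dynamic programming:** For *packing* problems, it is known that an LP solver can be avoided. Grandoni and Zenklusen [GZ-10] create slack in the budgets by discarding items greedily by profit-to-size ratio, and then call a multi-criteria scheme. Bringmann, Kulik and Węgrzycki [BKW-26] use dynamic programming for vector knapsack, with a slack lemma proved from basic LP solutions. These are the closest algorithms to ours.

**Approximate counting:** The rounding we use is due to Dyer [Dy-03]. To count knapsack solutions on $n$ items, he scales the capacity to $n^2$, rounds the weights down, and observes that deleting one largest item per constraint restores feasibility. Our contribution is to apply this to shortfalls, where deleting an item becomes merging two sales of one seller. That (P1) and (P2) permit such merging was observed in [SSS-04, Claim 3.4]; we prove it again below.

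## 2 Deal Splitting with Packages

### 2.1 DSP with Bounded Multiplicity

#### 2.1.1 Approximation Scheme

Fix a rational $\varepsilon\in(0,1)$. We describe the scheme in terms that also fit price tables. Seller $i$ has a finite set $V_i\subseteq\mathbb Z^R_{\ge0}$ of *valid sales*, with prices $c_i(v)\ge0$ computable in polynomial time. A deal $x=(x_1,\dots,x_m)$ selects one sale $x_i\in V_i$ from each seller. It costs $c(x)=\sum_i c_i(x_i)$, and it is feasible if $\sum_i x_{ij}\ge n_j$ for all $j$. We need only two properties.

- **(M)** *Merging.* If $v,v'\in V_i$, then $v\vee v'\in V_i$ and $c_i(v\vee v')\le c_i(v)+c_i(v')$.
- **(L)** *Short lists.* In polynomial time one can list a set $X_i\subseteq V_i$ such that every $v\in V_i$ has some $v'\in X_i$ with $v'\ge v$ and $c_i(v')\le(1+\varepsilon)c_i(v)$.

**Packages as Sellers:** For an integer $u\ge0$, let

$$G(u)=\{0\}\cup\{\min(u,\lfloor(1+\varepsilon)^k\rfloor):k=0,1,2,\dots\}.$$

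This set has $O(\varepsilon^{-1}\log(u+2))$ elements. Every integer $q\in[0,u]$ has some $q'\in G(u)$ with

$$q\le q'\le(1+\varepsilon)q. \tag{1}$$

Indeed, for $q\ge1$ take the least $k$ with $(1+\varepsilon)^k\ge q$.

Under bounded multiplicity, the limits on copies imply the supply constraints. We may therefore treat each nonzero package $p$, of multiplicity $r$, as a separate seller with valid sales $0,p,\dots,rp$. Property (M) holds because $v\vee v'$ is one of $v,v'$. By (1), property (L) holds with the list $\{qp:q\in G(r)\}$.

**Guessing the Expensive Sales:** Let $h=\lceil R/\varepsilon\rceil$. By adding sellers who offer only the empty sale at price zero, we may assume that the number $m$ of sellers is at least $h$. A *guess* consists of $h$ sellers and one sale $g_i\in X_i$ for each of them. Let $\tau$ be the lowest price of these $h$ sales, and put

$$Y_i=\begin{cases}\{g_i\}&\text{if seller $i$ is in the guess,}\\ \{v\in X_i:c_i(v)\le\tau\}&\text{otherwise.}\end{cases}$$

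For every guess whose lists $Y_i$ are all non-empty, we run the three steps below. We output the cheapest deal that they produce.

**Completing a Guess:**

(i) *Round.* Let $t_{ij}=\max_{v\in Y_i}v_j$, and let $s_j=\sum_i t_{ij}-n_j$ be the surplus of good $j$. Abandon the guess if some $s_j$ is negative. Give each $v\in Y_i$ the weights

$$w_{ij}(v)=\left\lfloor\frac{m^2\,(t_{ij}-v_j)}{s_j+1}\right\rfloor,\qquad 1\le j\le R.$$

(ii) *Solve.* Find a cheapest deal $x\in Y_1\times\dots\times Y_m$ satisfying

$$\sum_{i=1}^m w_{ij}(x_i)\le m^2,\qquad 1\le j\le R. \tag{2}$$

Abandon the guess if there is none.

(iii) *Repair.* For each good $j$, choose a seller $i$ with the largest weight $w_{ij}(x_i)$, and a sale in $Y_i$ that contains $t_{ij}$ units of good $j$. Then merge each of these $R$ sales, using $\vee$, into the current sale of its seller. Call the resulting deal $z$.

Step (ii) is the usual knapsack recurrence. The weight vectors $w_i(v)=(w_{i1}(v),\dots,w_{iR}(v))$ are non-negative and integral. For $a\in\{0,\dots,m^2\}^R$, the least cost of sales from the first $i$ sellers with total weight at most $a$ is

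$$F_i(a)=\min\{c_i(v)+F_{i-1}(a-w_i(v)):v\in Y_i,\ w_i(v)\le a\},$$

where $F_0\equiv0$ and $\min\emptyset=\infty$. We obtain $x$ by tracing back from $F_m(m^2,\dots,m^2)$.

#### 2.1.2 Analysis of the Scheme

By the definition of $s_j$, a deal $y$ meets the demand for good $j$ exactly when

$$\sum_{i=1}^m(t_{ij}-y_{ij})\le s_j. \tag{3}$$

**Lemma 2.1** *Every deal $z$ produced in step (iii) is feasible, and $c(z)\le c(x)+R\tau$.*

**Proof:** By (M), the sales in $z$ are valid. A merge at a guessed seller changes nothing, and a merge at any other seller adds at most $\tau$ to the cost. This proves the cost bound.

Fix a good $j$, and let $i^*$ be the seller chosen for it. Then $z_{i^*j}\ge t_{i^*j}$, and $z_i\ge x_i$ for all $i$. Since $i^*$ has the largest of the $m$ weights in (2), the other $m-1$ weights sum to at most $m^2-m$. Hence

$$\frac{m^2}{s_j+1}\sum_{i=1}^m(t_{ij}-z_{ij})\ \le\ \sum_{i\ne i^*}\bigl(w_{ij}(x_i)+1\bigr)\ \le\ (m^2-m)+(m-1)\ <\ m^2 .$$

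The integer $\sum_i(t_{ij}-z_{ij})$ is therefore less than $s_j+1$, so $z$ satisfies (3). ∎

**Lemma 2.2** *If the instance is feasible, some guess produces a deal of cost at most $(1+\varepsilon)^2\,\mathrm{OPT}$.*

**Proof:** Applying (L) to each sale of an optimal deal gives a feasible $y\in X_1\times\dots\times X_m$ with $c(y)\le(1+\varepsilon)\mathrm{OPT}$. Consider the guess formed by the $h$ most expensive sales of $y$. Then $y_i\in Y_i$ for all $i$, and $h\tau\le c(y)$.

The deal $y$ satisfies (3), and all terms in that sum are non-negative. Thus $s_j\ge0$ for all $j$, and $y$ satisfies (2). So the guess is not abandoned, and $c(x)\le c(y)$. By Lemma 2.1,

$$c(z)\le c(y)+R\tau\le(1+R/h)\,c(y)\le(1+\varepsilon)^2\,\mathrm{OPT}.\qquad∎$$

Let $K=\sum_i|X_i|$. There are at most $K^h$ guesses. Each takes $O(Km^{2R})$ price evaluations and arithmetic operations on numbers of polynomial length. For fixed $R$ and $\varepsilon$, the total time is polynomial. By the two lemmas, the scheme finds a deal exactly when the instance is feasible. Running it with $\varepsilon/3$ in place of $\varepsilon$ gives the ratio $1+\varepsilon$. This proves the main theorem.

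**Theorem 2.3** *For a fixed number of goods, the scheme is a PTAS for any class of instances satisfying (M) and, for every fixed $\varepsilon$, (L). In particular, it is a PTAS for DSP with bounded multiplicity.*

Given a CIP, clear denominators in each row. Regard column $i$ as a package of price $c_i$ and multiplicity $d_i$, and regard $b$ as the demand.

**Corollary 2.4** *CIP with a fixed number of covering constraints has a PTAS.*

### 2.2 Unbounded DSP

Theorem 2.3 already gives a PTAS for unbounded DSP, since no package is needed more than $\max_j n_j$ times. For this case, [SSS-04] states the sharper time bound $O(N^{\lceil R/\varepsilon\rceil}\varepsilon^{-2}\log C)$, where $C$ is the largest price, and uses Fleischer's fractional covering scheme [Fl-04]. We show that plain enumeration in the manner of [CHW-76] suffices. This subsection, and only this one, uses the fact that a linear function bounded below on a non-empty polyhedron in the non-negative orthant attains its minimum at a vertex.

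#### 2.2.1 Overview of the Scheme

Let the packages be the columns of an $R\times N$ matrix $A$, with price vector $c$, and let $b$ be the demand. Put $k=\lceil R/\varepsilon\rceil$. Enumerate

- all $g\in\mathbb Z_{\ge0}^N$ with $\sum_i g_i\le k-R$, and
- all nonsingular square submatrices $A_{J,I}$ of $A$, including the empty one.

For each pair, solve $A_{J,I}z_I=(b-Ag)_J$, and set $z_i=0$ for $i\notin I$. Among the vectors $g+\lceil z\rceil$ that are non-negative and meet the demand, output a cheapest one.

#### 2.2.2 Analysis

**Theorem 2.5** *Let $R$ be fixed and $0<\varepsilon<1$. On a feasible instance of unbounded DSP or $CIP_\infty$, the output costs at most $(1+\varepsilon)\mathrm{OPT}$, and strictly less if $\mathrm{OPT}>0$. The scheme uses $O(N^{\lceil R/\varepsilon\rceil}\varepsilon^{-2})$ arithmetic operations and stores $O(N)$ numbers.*

**Proof:** There are $O(kN^{k-R})$ vectors $g$ and $O(N^R)$ submatrices. With vectors stored sparsely, each pair takes $O(k)$ operations. Only the current pair and the best solution so far are kept. This gives the time and space bounds.

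Let $y$ be an optimal solution. If it has at most $k-R$ copies, it is itself a candidate. Otherwise, let $g$ consist of its $k-R$ most expensive copies. Let $z$ be a cheapest vertex of

$$\{z\ge0:\ Az\ge b-Ag,\ \ z_i=0\text{ whenever }y_i=g_i\}.$$

This polyhedron contains $y-g$, so $c^T(g+z)\le\mathrm{OPT}$. Let $I$ be the support of $z$. Since $z$ is a vertex, $z_I$ is determined by $|I|\le R$ tight rows that are linearly independent on $I$. Hence the feasible vector $g+\lceil z\rceil$ is a candidate.

Put $\sigma=\sum_{i\in I}c_i$. Rounding $z$ up adds either nothing or less than $\sigma$ to the cost. Every package in $I$ occurs in $y-g$. Therefore $c^T(y-g)\ge\sigma$, and each copy in $g$ costs at least $\sigma/R$. It follows that

$$\mathrm{OPT}\ge\sigma+(k-R)\sigma/R=k\sigma/R\ge\sigma/\varepsilon.\qquad∎$$

## 3 Deal Splitting with Price Tables

### 3.1 A PTAS for DST

Suppose that all tables satisfy (P1) and (P2). In the table of $S_i$, replace each $u_{\ell j}$ by $\min(u_{\ell j},T_{ij})$. This enforces the supplies. It also preserves both properties, since the maximum of two vectors within the supply is within the supply.

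Let $V_i$ consist of the empty sale and the vectors in the table. If a vector lies in two ranges, (P1) with $v=v'$ shows that both give it the same unit costs, so its price is well defined. Let $X_i$ consist of the empty sale and, for each range $\ell$, those vectors of the range that lie in $G(u_{\ell1})\times\dots\times G(u_{\ell R})$. We run the scheme of Section 2.1 on these lists.

### 3.2 Analysis

**Lemma 3.1** *The sets $V_i$ and $X_i$ satisfy (M) and (L).*

**Proof:** Property (M) is trivial if one of the two sales is empty. Otherwise, $v\vee v'$ is valid by (P2). It contains each good in the same amount as one of $v,v'$, and by (P1) at no higher unit cost. Summing over the goods gives $c_i(v\vee v')\le c_i(v)+c_i(v')$.

For (L), the lists can be built in polynomial time because $R$ is fixed. Given $v$ in range $\ell$, round each $v_j$ up to an element of $G(u_{\ell j})$ as in (1). The new vector stays in range $\ell$ and so has the same unit costs. Its price is therefore at most $(1+\varepsilon)c_i(v)$. ∎

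Lemma 3.1 and Theorem 2.3 give the result for price tables.

**Theorem 3.2** *DST with a fixed number of goods, and with tables satisfying (P1) and (P2), has a PTAS.*

## References

[BKW-26] K. Bringmann, A. Kulik and K. Węgrzycki, "Fine-Grained Complexity of Approximating Vector Knapsack: A Faster Algorithm and Equivalence with $k$-SUM in 2D". arXiv:2608.27600, 2026.

[CHW-76] A. K. Chandra, D. S. Hirschberg and C. K. Wong, "Approximate Algorithms for Some Generalized Knapsack Problems". *Theoretical Computer Science* 3, 293–304, 1976.

[Dy-03] M. Dyer, "Approximate Counting by Dynamic Programming". In *Proc. of STOC*, 693–699, 2003.

[FC-84] A. M. Frieze and M. R. B. Clarke, "Approximation Algorithms for the $m$-dimensional 0-1 Knapsack Problem: Worst-case and Probabilistic Analyses". *European J. of Operational Research* 15(1), 100–109, 1984.

[Fl-04] L. Fleischer, "A Fast Approximation Scheme for Fractional Covering Problems with Variable Upper Bounds". In *Proc. of SODA*, 2004.

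[GZ-10] F. Grandoni and R. Zenklusen, "Optimization with More than One Budget". arXiv:1002.2147, 2010.

[KS+11] A. Kulik, H. Shachnai, O. Shmueli and R. Sayegh, "Approximation Schemes for Deal Splitting and Covering Integer Programs with Multiplicity Constraints". *Theoretical Computer Science* 412, 2011.

[MT-93] N. Megiddo and A. Tamir, "Linear Time Algorithms for Some Separable Quadratic Programming Problems". *Operations Research Letters* 13, 203–211, 1993.

[Pr-10] D. Pritchard, "An LP with Integrality Gap $1+\epsilon$ for Multidimensional Knapsack". arXiv:1005.3324, 2010.

[Sa-75] S. Sahni, "Approximate Algorithms for the 0/1 Knapsack Problem". *J. ACM* 22(1), 115–124, 1975.

[SSS-04] H. Shachnai, O. Shmueli and R. Sayegh, "Approximation Schemes for Deal Splitting and Covering Integer Programs with Multiplicity Constraints" (extended abstract). In *Proc. of WAOA*, 2004.
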